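\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uw}{\underline{w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Kh}{\hat{\mathcal{K}}(\overline{q},\overline{N})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Adaptive Learning in Impromptu
Deployment of Wireless Relays along a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who lays a chain of wireless relays through unfamiliar terrain has to
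learn a placement policy on the way. Chattopadhyay, Coupechoux and Kumar gave a
two-timescale algorithm for this task, which minimizes power under constraints
on outage and on the number of relays. They proved that its iterates converge
almost surely to the optimal set, provided that this set is nonempty and the
Lagrange multipliers are projected onto a suitable box. We give a short,
self-contained proof of this theorem. The error on each timescale obeys a scalar
linear recursion or inequality, and one elementary lemma on real sequences
handles both. The proof needs no differential equation, no stochastic
approximation theorem and no smoothness of the dual function. It uses two of the
four original conditions on the box and, with ties broken in a fixed order, it
allows i.i.d.\ shadowing with any distribution. When ties have probability zero,
as they do for Rayleigh fading with continuous shadowing, we also deduce that
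the deployed network is optimal in the long run, almost surely and in
expectation.
\end{abstract}

\section{Introduction}

Some wireless relay networks have to be installed without a survey of the radio
environment. In the model of Chattopadhyay, Coupechoux and Kumar \cite{CCK}, an
agent walks away from a sink along a line. Under the \emph{explore-forward}
approach, the agent tests the links from several candidate locations to the last
relay, chooses a location and a transmit power, and repeats. The aim is to
minimize the power per step, subject to bounds on the outage per step and on the
number of relays per step.

The algorithm OptExploreLimAdaptiveLearning of \cite{CCK} does this without a
channel model. It updates an estimate $\lambda$ of the optimal average cost on a
fast timescale, and a pair $\xi$ of Lagrange multipliers on a slow one. The main
convergence theorem, \cite[Theorem~12]{CCK}, says that $(\lambda,\xi)$ converges
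almost surely to the set of parameters of optimal policies.

The proof in \cite[Appendix~E]{CCK} is long. It bounds the fast iterates and
applies the two-timescale o.d.e.\ argument of \cite{Borkar}. It proves that the
link statistics are continuous in the parameters, and checks five hypotheses of
a theorem of Kushner and Clark \cite{KC}. It then shows that the dual function
is continuously differentiable, and classifies the stationary points of a
projected o.d.e.

In this paper, we replace that argument by a comparison of costs. \emph{We
evaluate the action that the agent has just taken at two multipliers: the
current one and the nearest optimal one.} Subtracting the two costs shows, on
each sample path, that the multiplier update points towards the optimal set, up
to the error in $\lambda$ and a bounded martingale difference. Apart from basic
analysis, the proof uses only the strong law of large numbers, the convergence
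of $L^2$-bounded martingales, and the separation of convex sets in the plane.

\subsection{Related Work}

We know of no proof of the theorem other than that of \cite{CCK}. The sequel by
Chattopadhyay, Ghosh and Kumar \cite{CGK} treats a different procedure, pure
as-you-go deployment, by asynchronous stochastic approximation. Among general
two-timescale results, Ramaswamy and Bhatnagar \cite{RB} treat Lagrangian duals
through differential inclusions. Singh, Borkar and Moulines \cite{SBM} treat
projected schemes with Lipschitz updates through the projected o.d.e.\ and the
Skorokhod map. Vidyasagar \cite{Vid} gives a martingale analysis, but assumes a
globally exponentially stable equilibrium, whereas here the optimal multiplier
need not be unique.

The deployment problem is a renewal optimization problem in the sense of Neely
\cite{Neely10}. The description of an optimal ratio as a root, used in
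Lemma~\ref{lem:root}, appears there and in \cite[Theorem~6]{CCK}, and goes back
to Dinkelbach \cite{Dink}. For problems without constraints, Neely
\cite{Neely20} analyses a projected form of the $\lambda$ update by direct
comparison of decisions; this is the closest earlier work to our treatment of
the fast timescale. Wei and Neely \cite{WN} handle constraints with a different
algorithm, based on virtual queues, and obtain near-optimality.

Our tools are classical. Using the squared distance to the optimal set as a
Lyapunov function is the standard method for stochastic and inexact subgradient
schemes (Ermoliev \cite{Erm}, Kiwiel \cite{Kiw}). Reducing almost sure
convergence to a lemma on real sequences is the method of Derman and Sacks
\cite{DS}, and Lemma~\ref{lem:seq} is a variant of a familiar lemma (see, e.g.,
\cite{Xu}). The contribution here is the reduction of the whole theorem to these
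tools.

\subsection{Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ef} describes
the optimal policy for given multipliers. Section~\ref{sec:learn} states the
learning algorithm and the results, and Section~\ref{sec:concl} concludes. The
proofs are in the appendices. No result of \cite{CCK} is used in them.

\section{System Model and Notation}\label{sec:model}

\subsection{Channel Model and Deployment Process}

Fix integers $A\ge0$ and $B\ge1$, and a finite set $\mathcal{S}$ of positive
transmit powers, with smallest element $P_1$ and largest element $P_M$. A link
of length $u$ steps, with power $\gamma$ and shadowing $w$, has outage
probability $Q_{out}(u,\gamma,w)\in[0,1]$, a measurable function of $w$.

Before relay $k$ is placed, the agent measures the links to relay $k-1$ from the
distances $A+1,\dots,A+B$. The shadowing values of these links form a vector
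$\uW(k)$. Shadowing is i.i.d.\ across links, so the $\uW(k)$ are independent
copies of a vector $\uW=(W_{A+1},\dots,W_{A+B})$. Let
$\mathcal{F}_k=\sigma(\uW(1),\dots,\uW(k))$. The agent then takes an
\emph{action} $(u_k,\gamma_k)\in\{A+1,\dots,A+B\}\times\mathcal{S}$, which
creates a link with outage probability $Q_k=Q_{out}(u_k,\gamma_k,W_{u_k}(k))$. A
\emph{policy} $\pi$ chooses each action from the observations made so far,
possibly at random. The number of relays within $x$ steps of the sink is
$N_x=\max\{n:u_1+\dots+u_n\le x\}$.

\subsection{Deployment Objective}

Given $\overline q$ and $\overline N$, the \emph{constrained problem} is
\begin{equation}\label{eq:con}
\gamma^*:=\inf_\pi\ \limsup_{x\to\infty}\frac{\E_\pi\sum_{k\le N_x}\gamma_k}{x}
\quad\text{s.t.}\quad
\limsup_{x\to\infty}\frac{\E_\pi\sum_{k\le N_x}Q_k}{x}\le\overline q,\quad
\limsup_{x\to\infty}\frac{\E_\pi N_x}{x}\le\overline N .
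\end{equation}
Given multipliers $\xi=(\xi_{out},\xi_{relay})\ge0$, the \emph{unconstrained
problem} is
\begin{equation}\label{eq:uncon}
\inf_\pi\ \limsup_{x\to\infty}
\frac{\E_\pi\sum_{k\le N_x}(\gamma_k+\xi_{out}Q_k+\xi_{relay})}{x}.
\end{equation}

A \emph{rule} $\mu$ is a measurable map from shadowing vectors to actions; we
identify it with the policy that applies it at every placement. Let
$\overline\Gamma_\mu$, $\overline Q_\mu$ and $\overline U_\mu$ be its mean
power, outage and length per link, and put
\[
p_\mu=\frac{\overline\Gamma_\mu}{\overline U_\mu},\qquad
g_\mu=\Big(\frac{\overline Q_\mu}{\overline U_\mu}-\overline q,\
\frac1{\overline U_\mu}-\overline N\Big).
\]
Since $\sum_{k\le N_x}u_k=x+O(1)$, the strong law and bounded convergence show
that $p_\mu$ is the long-run power per step of $\mu$, and that $g_\mu$ lists its
excesses over the two constraints. Thus $\mu$ is feasible exactly when
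$g_\mu\le0$ componentwise.

\section{Explore-Forward Deployment for Given Multipliers}\label{sec:ef}

For $\theta=(\lambda,\xi)$, define
\[
c_\theta(u,\gamma,\uw)=\gamma+\xi_{out}Q_{out}(u,\gamma,w_u)+\xi_{relay}-\lambda u,
\qquad
\ell_\theta(\uw)=\min_{u,\gamma}c_\theta(u,\gamma,\uw).
\]
As a function of $\lambda$, $\ell_\theta(\uw)$ is a minimum of lines with slopes
$-u$. Hence, for all $\lambda,\lambda',\xi,\uw$,
\begin{equation}\label{eq:slope}
\ell_{(\lambda,\xi)}(\uw)=\ell_{(\lambda',\xi)}(\uw)-s\,(\lambda-\lambda')
\quad\text{for some }s\in[A+1,A+B].
\end{equation}
It follows that $\lambda\mapsto\E\,\ell_{(\lambda,\xi)}(\uW)$ has a unique zero
$\lambda^*(\xi)$. Writing $\theta^*(\xi)=(\lambda^*(\xi),\xi)$, we have
\begin{equation}\label{eq:root}
\E\,\ell_{\theta^*(\xi)}(\uW)=0 .
\end{equation}

Throughout, ties are broken by a fixed order on the actions; one example is the
order used in \cite[Appendix~B]{CCK}, by $u$ and then by $\gamma$. The order is
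irrelevant if ties have probability zero.

\begin{algorithm}[OptExploreLim \cite{CCK}]
The rule $\mu_\xi$ selects, on observing $\uw$, the first action that minimizes
$c_{\theta^*(\xi)}(\cdot,\cdot,\uw)$.
\end{algorithm}

\begin{lemma}\label{lem:root}
For $\xi\ge0$, the value of (\ref{eq:uncon}) is $\lambda^*(\xi)$, and $\mu_\xi$
attains it. The function $\lambda^*$ is Lipschitz, and
$0<\lambda^*(\xi)\le P_M+\xi_{out}+\xi_{relay}$. Moreover,
\begin{equation}\label{eq:dual}
G(\xi):=\lambda^*(\xi)-\xi_{out}\overline q-\xi_{relay}\overline N
=\min_\mu\,(p_\mu+\xi\cdot g_\mu),
\end{equation}
and the minimum is attained at $\mu_\xi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ef}.
\end{proof}

\section{OptExploreLimAdaptiveLearning under Outage and Relay Constraints}
\label{sec:learn}

\subsection{The Optimal Multipliers}

The algorithm keeps $\xi$ in a box $\cG=[0,A_2]\times[0,A_3]$. Let $G^*$ be the
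maximum of the dual function $G$ on $\cG$, and let $\Xi$ be the set of
maximizers in $\cG$. Since $G$ is continuous and concave, $\Xi$ is nonempty,
compact and convex.

\begin{definition}
The optimal set is
$\Kh=\{\theta^*(\xi):\ \xi\in\cG,\ p_{\mu_\xi}=\gamma^*,\ g_{\mu_\xi}\le0\}$.
\end{definition}

This is the set of the same name in \cite{CCK}. The further requirement made
there, that $\lambda^*(\xi)\in[0,P_M+A_2+A_3]$, holds by Lemma~\ref{lem:root}.

\begin{assumption}\label{ass:box}
(a) $\Kh$ is nonempty. (b) The rule $\mu_{(A_2,0)}$ meets the outage constraint.
\end{assumption}

\emph{Remark:} These are two of the four conditions that make up the ``proper
choice'' of $A_2$ and $A_3$ in \cite[Section~VII-B]{CCK}. We do not need the
other two, which concern the use of $P_M$ when $\xi_{out}=A_2$ and the relay
spacing when $\xi_{relay}=A_3$.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{ass:box}, $G^*=\gamma^*$, and $\theta^*(\xi)$ lies in the
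closure of $\Kh$ for every $\xi\in\Xi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{The Algorithm and Its Convergence}

\begin{algorithm}[OptExploreLimAdaptiveLearning \cite{CCK}]\label{alg:learn}
Fix positive step sizes with
\[
\textstyle\sum_k a_k=\sum_k b_k=\infty,\qquad \sum_k(a_k^2+b_k^2)<\infty,\qquad
b_k/a_k\to0 .
\]
Start from any $\theta^{(0)}=(\lambda^{(0)},\xi^{(0)})$. For $k\ge1$, place
relay $k$ and update $\theta^{(k)}=(\lambda^{(k)},\xi^{(k)})$ by
\begin{align*}
(u_k,\gamma_k)&=\argmin_{u,\gamma}\ c_{\theta^{(k-1)}}(u,\gamma,\uW(k)),\\
\lambda^{(k)}&=\lambda^{(k-1)}+a_k\,\ell_{\theta^{(k-1)}}(\uW(k)),\\
\xi^{(k)}&=\Lambda_{\cG}\big(\xi^{(k-1)}+b_kz_k\big),\qquad
z_k:=(Q_k-\overline q\,u_k,\ 1-\overline N u_k),
\end{align*}
where $\Lambda_\cG$ is the Euclidean (equivalently, coordinatewise) projection
onto $\cG$.
\end{algorithm}

\begin{theorem}\label{thm:main}
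For any shadowing distribution, the iterates of Algorithm~\ref{alg:learn}
satisfy the following almost surely.
\begin{enumerate}[label=(\roman*)]
\item $\lambda^{(k)}-\lambda^*(\xi^{(k)})\to0$ and $\dist(\xi^{(k)},\Xi)\to0$.
\item If Assumption~\ref{ass:box} holds, then $\dist(\theta^{(k)},\Kh)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textbf{Discussion of Theorem~\ref{thm:main}:}
\begin{enumerate}[label=(\alph*)]
\item \emph{Relation to the original statement:} Part (ii) contains
\cite[Theorem~12]{CCK}. The algorithm and the limit set are the same, and all
step sizes allowed there are allowed here. The continuous shadowing density
required by \cite[Assumption~2]{CCK} is not needed.

\item \emph{Outline of the proof:} By (\ref{eq:slope}), the error
$\lambda^{(k)}-\lambda^*(\xi^{(k)})$ obeys a contracting linear recursion. The
comparison of costs described in the introduction gives a contracting linear
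inequality for $\dist(\xi^{(k)},\Xi)^2-\epsilon$, for each $\epsilon>0$. One
lemma on real sequences then yields (i), and Lemma~\ref{lem:dual} turns (i) into
(ii).

\item \emph{Why the other steps disappear:} The noise is always evaluated at
points $\theta^*(\xi)$ with $\xi\in\cG$. There it is bounded and has mean zero,
so no prior bound on $\lambda^{(k)}$ is needed. The mean drift of $\xi^{(k)}$ is
never computed, so it need not be continuous. The projection enters the dynamics
only as a map that does not increase distances, so the boundary of $\cG$ needs
no separate analysis.
\end{enumerate}

\subsection{Asymptotic Performance of Algorithm~\ref{alg:learn}}

To pass from the iterates to the deployed network, we exclude ties.

\begin{assumption}\label{ass:ties}
For each $\xi\in\cG$, the minimizer of $c_{\theta^*(\xi)}(\cdot,\cdot,\uW)$ is
almost surely unique.
\end{assumption}

\begin{theorem}\label{thm:perf}
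Under Assumptions~\ref{ass:box} and~\ref{ass:ties}, the quantities
$\frac1x\sum_{k\le N_x}\gamma_k$, $\frac1x\sum_{k\le N_x}Q_k$ and $\frac{N_x}x$
produced by Algorithm~\ref{alg:learn} converge to constants, almost surely and
in expectation. The first limit is $\gamma^*$, and the other two are at most
$\overline q$ and $\overline N$. In particular, the algorithm solves
(\ref{eq:con}).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

\emph{Remark:} The conclusion in expectation is that of
\cite[Theorem~13]{CCK}. That theorem assumes a continuous shadowing density,
from which the absence of ties is inferred (proof of \cite[Lemma~4]{CCK}). We
assume the absence of ties directly, because the inference depends on the fading
law. It is valid for Rayleigh fading, where
$Q_{out}(u,\gamma,w)=1-e^{-\kappa u^\eta/(\gamma w)}$ for $w>0$, with constants
$\kappa,\eta>0$. Indeed, if $\xi_{out}=0$, the only minimizer is $(A+B,P_1)$.
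Let $\xi_{out}>0$. Two actions with different $u$ have independent costs without
atoms. For two actions $(u,\gamma)\ne(u,\gamma')$, the cost difference is
analytic in $w_u$ and tends to $\gamma-\gamma'\ne0$ as $w_u\to\infty$, so it has
at most countably many zeros.

\section{Conclusion}\label{sec:concl}

We have proved the convergence theorem of \cite{CCK} by treating the multiplier
update as an inexact supergradient step on the dual function, with an error
controlled by that of the fast iterate. The argument relies on the agent seeing
all candidate links before deciding. We have not addressed rates of convergence,
or the pure as-you-go learning algorithms of \cite{CGK}.

\appendices

\section{Explore-Forward Deployment for Given Multipliers}\label{app:ef}

\textbf{Proof of Lemma~\ref{lem:root}:} Under any policy,
\[
\sum_{k\le N_x}(\gamma_k+\xi_{out}Q_k+\xi_{relay})
\ \ge\ \lambda^*(\xi)\sum_{k\le N_x}u_k+\sum_{k\le N_x}\ell_{\theta^*(\xi)}(\uW(k)),
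\]
with equality under $\mu_\xi$. Divided by $x$, the right side is bounded, and it
tends to $\lambda^*(\xi)$ almost surely by (\ref{eq:root}) and the strong law.
Taking expectations proves the first claim. Restricting it to rules gives
(\ref{eq:dual}). The vectors $g_\mu$ are bounded, so $G$ and $\lambda^*$ are
Lipschitz. The bounds on $\lambda^*$ hold because each link has length in
$[1,A+B]$ and cost in $[P_1,P_M+\xi_{out}+\xi_{relay}]$. \qed

\section{OptExploreLimAdaptiveLearning under Outage and Relay Constraints}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Fix $\hat\xi\in\cG$ with $\theta^*(\hat\xi)\in\Kh$. Put $\hat\mu=\mu_{\hat\xi}$
and $\hat g=g_{\hat\mu}$, so that $p_{\hat\mu}=\gamma^*$ and $\hat g\le0$. By
(\ref{eq:dual}), $G(\xi)\le\gamma^*+\xi\cdot\hat g\le\gamma^*$ on $\cG$.

\subsubsection{The value $\gamma^*$ is attained}
Let $\cR\subset\mathbb{R}^3$ be the convex hull of the points $(p_\mu,g_\mu)$.
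Each point of $\cR$ is the performance of a policy, which draws one of finitely
many rules at the outset and keeps it.\footnote{Randomization is not essential.
One may instead use the rules in turn, on stretches of the line whose lengths
are proportional to the weights, with the $n$-th round covering about $n$
steps.} So $p\ge\gamma^*$ whenever $(p,g)\in\cR$ and $g\le0$. A constraint that
is slack for $\hat\mu$ can be dropped from this statement: for
$\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:drop}
\hat g_i<0,\quad (p,g)\in\cR,\quad g_j\le0\quad\Longrightarrow\quad p\ge\gamma^*,
\end{equation}
because $(1-\tau)(\gamma^*,\hat g)+\tau(p,g)$ is feasible for small $\tau>0$. We
now find $\xi\in\cG$ with $G(\xi)\ge\gamma^*$.
\begin{itemize}
\item If $\hat g=0$, then $G(\hat\xi)=\gamma^*$.

\item Let $\hat g_1<0$. The rule $\mu_{(0,0)}$ always takes $u=A+B$, since
$\lambda^*(0,0)>0$. It therefore uses no more relays than $\hat\mu$, and
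(\ref{eq:drop}) gives $G(0,0)=p_{\mu_{(0,0)}}\ge\gamma^*$.

\item Let $\hat g_2<0$, and let $(p',g')$ be the point of $\mu_{(A_2,0)}$.
Assumption~\ref{ass:box}(b) and (\ref{eq:drop}) give $p'\ge\gamma^*$. We are
done unless $G(A_2,0)<\gamma^*$, that is, unless
\begin{equation}\label{eq:A2}
0\le p'-\gamma^*<-A_2\,g_1' .
\end{equation}
By (\ref{eq:drop}), the image of $\cR$ in the $(p,g_1)$ plane misses the
quadrant $\{p<\gamma^*,\ g_1\le0\}$. A line separating these two convex sets
gives $\alpha,\beta\ge0$, not both zero, such that
$\alpha(p-\gamma^*)+\beta g_1\ge0$ on $\cR$. At $(p',g')$, in view of
(\ref{eq:A2}), this forces $\alpha>0$ and $\beta/\alpha<A_2$. Thus
$(\beta/\alpha,0)\in\cG$, and $G(\beta/\alpha,0)\ge\gamma^*$ by (\ref{eq:dual}).
\end{itemize}
Hence $G^*=\gamma^*$.

\subsubsection{Complementary slackness}
Let $\xi\in\Xi$. Then
\[
0=\E\,\ell_{\theta^*(\xi)}(\uW)\le\E\,c_{\theta^*(\xi)}(\hat\mu(\uW),\uW)
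=\overline U_{\hat\mu}\,\big(\gamma^*+\xi\cdot\hat g-G(\xi)\big)\le0 .
\]
Equality holds throughout, and so
\begin{equation}\label{eq:greedy}
\hat\mu(\uW)\text{ minimizes }c_{\theta^*(\xi)}(\cdot,\cdot,\uW)
\text{ almost surely.}
\end{equation}
For $0<\tau\le1$, let
$\theta_\tau=(\lambda_\tau,\xi_\tau)=\tau\theta^*(\hat\xi)+(1-\tau)\theta^*(\xi)$,
so that $c_{\theta_\tau}=\tau c_{\theta^*(\hat\xi)}+(1-\tau)c_{\theta^*(\xi)}$.
The action $\hat\mu(\uW)$ is the first minimizer of the first term, and almost
surely a minimizer of the second. It is therefore almost surely the first
minimizer of $c_{\theta_\tau}$, and the minimum has mean zero. This says that
$\lambda_\tau=\lambda^*(\xi_\tau)$ and that $\mu_{\xi_\tau}=\hat\mu$ almost
surely. Hence $\theta_\tau\in\Kh$. Now let $\tau\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:seq}
Let $t_k\ge0$, $t_k\to0$ and $\sum_kt_k=\infty$. Let $\epsilon_k\to0$, and let
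$\sum_k\nu_k$ converge. If real numbers $y_k$ satisfy
\[
y_k\le(1-t_k)y_{k-1}+t_k\epsilon_k+\nu_k ,
\]
then $\limsup_k y_k\le0$.
\end{lemma}
\begin{proof}
Put $r_k=\sum_{j>k}\nu_j$, so that $r_k\to0$ and
$y_k+r_k\le(1-t_k)(y_{k-1}+r_{k-1})+t_k(\epsilon_k+r_{k-1})$. Fix $\delta>0$.
For all large $k$ we have $t_k\le1$ and $\epsilon_k+r_{k-1}\le\delta$, and hence
\[
y_k+r_k-\delta\le(1-t_k)(y_{k-1}+r_{k-1}-\delta).
\]
The product of the factors $1-t_k$ tends to $0$, so $\limsup_k y_k\le\delta$.
\end{proof}

We may suppose that $\xi^{(0)}\in\cG$; otherwise, begin one step later. Let
$\zeta^{(k)}$ be the point of $\Xi$ nearest to $\xi^{(k)}$, and put
\[
e_k=\lambda^{(k)}-\lambda^*(\xi^{(k)}),\qquad
V_k=\|\xi^{(k)}-\zeta^{(k)}\|^2,\qquad
m_k=\ell_{\theta^*(\xi^{(k-1)})}(\uW(k)),\qquad
m_k'=\ell_{\theta^*(\zeta^{(k-1)})}(\uW(k)).
\]
The sequences $z_k$, $m_k$ and $m_k'$ are bounded by a constant. The points
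$\xi^{(k-1)}$ and $\zeta^{(k-1)}$ are $\mathcal{F}_{k-1}$-measurable, and
$\uW(k)$ is independent of $\mathcal{F}_{k-1}$. By (\ref{eq:root}), $m_k$ and
$m_k'$ are therefore martingale differences. The series $\sum_ka_km_k$ and
$\sum_kb_k(m_k-m_k')$ are $L^2$-bounded martingales, so they converge almost
surely. \emph{Fix a sample path on which both converge.} The rest of the proof
is deterministic.

\subsubsection{The faster timescale}
By (\ref{eq:slope}), there is $s_k\in[A+1,A+B]$ with
\begin{equation}\label{eq:lin}
\ell_{\theta^{(k-1)}}(\uW(k))=m_k-s_ke_{k-1}.
\end{equation}
Since $\lambda^*$ is Lipschitz and $\|\xi^{(k)}-\xi^{(k-1)}\|\le b_k\|z_k\|$,
the update of $\lambda$ reads
\[
e_k=(1-a_ks_k)e_{k-1}+O(b_k)+a_km_k .
\]
Here $b_k=o(a_ks_k)$. Lemma~\ref{lem:seq}, applied to $e_k$ and to $-e_k$ with
$t_k=a_ks_k$, gives $e_k\to0$.

\subsubsection{The slower timescale}
By the definitions of $G$ and $z_k$, for every $\xi\in\cG$,
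\[
c_{\theta^*(\xi)}(u_k,\gamma_k,\uW(k))=\gamma_k+\xi\cdot z_k-G(\xi)u_k .
\]
At $\xi=\xi^{(k-1)}$, the left side equals
$\ell_{\theta^{(k-1)}}(\uW(k))+u_ke_{k-1}$, by the choice of $(u_k,\gamma_k)$.
By (\ref{eq:lin}), this is $m_k+(u_k-s_k)e_{k-1}$. At $\xi=\zeta^{(k-1)}$, the
left side is at least its minimum over all actions, which is $m_k'$. Thus
\begin{align*}
\gamma_k+\xi^{(k-1)}\cdot z_k-G(\xi^{(k-1)})\,u_k&\le m_k+B|e_{k-1}|,\\
\gamma_k+\zeta^{(k-1)}\cdot z_k-G^*u_k&\ge m_k' .
\end{align*}
Subtracting, and using $u_k\ge1$ and $G(\xi^{(k-1)})\le G^*$, we obtain
\begin{equation}\label{eq:key}
(\xi^{(k-1)}-\zeta^{(k-1)})\cdot z_k
\le-\big(G^*-G(\xi^{(k-1)})\big)+B|e_{k-1}|+m_k-m_k' .
\end{equation}

Fix $\epsilon>0$. There is $\rho>0$ such that
\begin{equation}\label{eq:gap}
G^*-G(\xi)\ge\rho\,\big(\dist(\xi,\Xi)^2-\epsilon\big)\qquad\text{for all }\xi\in\cG .
\end{equation}
Indeed, the left side is bounded away from $0$ on the compact set where
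$\dist(\xi,\Xi)^2\ge\epsilon$, and the right side is negative elsewhere. The map
$\Lambda_\cG$ fixes $\zeta^{(k-1)}$ and does not increase distances, so
\[
V_k\le\|\xi^{(k-1)}+b_kz_k-\zeta^{(k-1)}\|^2
=V_{k-1}+2b_k(\xi^{(k-1)}-\zeta^{(k-1)})\cdot z_k+b_k^2\|z_k\|^2 .
\]
Inserting (\ref{eq:key}) and (\ref{eq:gap}) gives
\[
V_k-\epsilon\le(1-2\rho b_k)(V_{k-1}-\epsilon)
+b_k\big(2B|e_{k-1}|+b_k\|z_k\|^2\big)+2b_k(m_k-m_k').
\]
The middle term is $o(b_k)$. Lemma~\ref{lem:seq}, with $t_k=2\rho b_k$, gives
$\limsup_kV_k\le\epsilon$. As $\epsilon$ was arbitrary, $V_k\to0$, and (i) is
proved.

Since $\theta^*$ is Lipschitz, (i) gives
$\|\theta^{(k)}-\theta^*(\zeta^{(k)})\|\to0$. Under Assumption~\ref{ass:box},
each $\theta^*(\zeta^{(k)})$ is at distance $0$ from $\Kh$, by
Lemma~\ref{lem:dual}. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:perf}}\label{app:perf}

Let $\hat\mu$ be the optimal rule fixed in Appendix~\ref{app:dual}. Let
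$\phi(\theta)$ be the probability that $\hat\mu(\uW)$ fails to be the unique
minimizer of $c_\theta(\cdot,\cdot,\uW)$.

Let $\xi\in\Xi$. By (\ref{eq:greedy}) and Assumption~\ref{ass:ties}, for almost
every $\uw$, the action $\hat\mu(\uw)$ is the unique minimizer at
$\theta=\theta^*(\xi)$. There are finitely many actions, so it remains the
unique minimizer in a neighbourhood of $\theta^*(\xi)$, which depends on $\uw$.
By bounded convergence, $\phi(\theta)\to0$ as $\theta\to\theta^*(\xi)$. By
Theorem~\ref{thm:main}(i), the sequence $\theta^{(k)}$ is almost surely bounded,
with all its limit points in $\theta^*(\Xi)$. Hence $\phi(\theta^{(k)})\to0$
almost surely.

Let $I_k$ be the indicator of the event $(u_k,\gamma_k)\ne\hat\mu(\uW(k))$. Then
$\E(I_k\mid\mathcal{F}_{k-1})\le\phi(\theta^{(k-1)})\to0$. The strong law for
bounded martingale differences gives $\frac1n\sum_{k\le n}I_k\to0$ almost
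surely. The averages per link thus have the same limits as under $\hat\mu$:
\[
\frac1n\sum_{k\le n}(\gamma_k,Q_k,u_k)\to
(\overline\Gamma_{\hat\mu},\overline Q_{\hat\mu},\overline U_{\hat\mu})
\quad\text{almost surely.}
\]
Since $\sum_{k\le N_x}u_k=x+O(1)$, the three averages per step converge almost
surely to $p_{\hat\mu}=\gamma^*$, $\overline q+\hat g_1\le\overline q$ and
$\overline N+\hat g_2\le\overline N$. They are bounded, so their expectations
converge to the same limits. \qed

\end{document}
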